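# Negative eigenvalues in functional principal component analysis with a local-linear smoother under a general weighing scheme

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The local-linear estimator of a covariance function need not be positive semidefinite, and its negative eigenvalues are usually thrown away. We ask what they measure. We consider noisy curves observed at independent random times, under smoothness and moment conditions. The weights are general, and the bandwidth is deterministic, in a range containing the usual choices for up to order $n^{1/4}$ observations per curve. We show that the rescaled spectrum has an explicit symmetric limit. Two further results hold when the mean is smoothed with the same bandwidth and subject weights as the covariance. First, for a covariance of finite rank, the ratio of the largest spurious eigenvalue to the modulus of the most negative one tends to one. This gives a consistent choice of the rank without a penalty. Second, for non-dense data, discarding the negative eigenvalues asymptotically removes exactly half of the variance and none of the bias.

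## 1. Introduction

In this article, $n$ curves are observed with error, the $i$th at $m_i$ random times. The covariance function is commonly estimated by local-linear smoothing of products of observations. Yao, Müller, and Wang (2005) weigh all products equally (the OBS scheme), and Li and Hsing (2010) weigh all subjects equally (the SUBJ scheme). Zhang and Wang (2016) allow general weights. Under those weights, Yan, Pu, Zhou, and Xun (2019) study the $j$th estimated eigenvalue and eigenfunction for fixed $j$.

Yan et al. (2019) write the estimated spectrum as a nonnegative sequence. The smoother, however, also produces negative eigenvalues, as noted by Hall, Müller, and Wang (2006). Hall, Müller, and Yao (2008) showed that deleting them cannot increase the integrated squared error. Li, Wang, and Carroll (2013) separate true from spurious components with penalised criteria. More recently, Zhou, Wei, and Yao (2025) treated eigenvalues and eigenfunctions of diverging index, and Yan and Yao (2026) obtained minimax rates for such eigenfunctions with a sieve estimator. These results concern components that can be estimated, or bound the estimation error. To our knowledge, the distribution of the remaining spectrum has not been determined.

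We therefore ask what the negative eigenvalues say about the positive ones, and how much is gained by removing them. Under the conditions of Appendix A.1 we give three answers.

1. The rescaled spectrum has a symmetric limit. The weights enter only through one scale factor.
2. If the mean and covariance smoothers are matched (Section 2.1), the most negative eigenvalue measures the level of the spurious positive ones. For finite rank it does so with asymptotic constant exactly one.
3. For matched smoothers and non-dense data, the inequality of Hall et al. (2008) sharpens to an exact factor. Deletion halves the variance, as doubling the sample would.

Several ideas come from elsewhere. Comparing positive eigenvalues with the most negative one is Sibson's (1979) magnitude criterion in multidimensional scaling. The factor one half has a finite-dimensional analogue, the statistical dimension of the semidefinite cone (Amelunxen, Lotz, McCoy, & Tropp, 2014). Limits of the type in Theorem 3.1 are known for matrices with independent entries (Shlyakhtenko, 1996; Zhu, 2020). We reach that setting by Lindeberg replacement (Chatterjee, 2006); see Brailovskaya and van Handel (2024) for general universality results. Our main reduction is a relative perturbation bound in the spirit of Jirak and Wahl (2020).

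Section 2 describes the model and the estimators. Section 3 states the results, Section 4 works out an example, and Section 5 contains concluding remarks. Conditions and proofs are in the Appendix.

## 2. Model and methodology

Let $X$ be a process on $[0,1]$ with mean $\mu$ and covariance $\gamma$, and put $G(s,t)=E\{X(s)X(t)\}$. We observe

$$Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m_i .$$

The $X_i$ are copies of $X$, the $T_{ij}$ have density $f$, and the $\varepsilon_{ij}$ are identically distributed with mean zero and variance $\sigma^2>0$. All are independent. The numbers $m_i\ge2$ are deterministic and may depend on $n$.

### 2.1. Local-linear smoother

Take deterministic weights $\nu_i\ge0$ such that the subject weights $p_i=m_i(m_i-1)\nu_i$ sum to one. With $K_h=h^{-1}K(\cdot/h)$, let $\widehat G(s,t)$ be the intercept that minimises

$$\sum_i\nu_i\sum_{j\ne l}K_h(T_{ij}-s)K_h(T_{il}-t)\{Y_{ij}Y_{il}-\beta_0-\beta_1(T_{ij}-s)-\beta_2(T_{il}-t)\}^2 .$$

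Let $\widehat\mu$ be the local-linear mean estimator with bandwidth $h_1$ and weight $\omega_i$ for each observation of subject $i$. As in Yan et al. (2019),

$$\widehat\gamma(s,t)=\widehat G(s,t)-\widehat\mu(s)\widehat\mu(t).$$

We call the smoothers *matched* if $h_1=h$ and $m_i\omega_i=p_i$. Any choice of $(h,\nu_i)$ can be matched. Under the SUBJ scheme, matching only requires $h_1=h$.

### 2.2. Functional principal component analysis

We identify kernels with integral operators. The eigenvalues of $\gamma$ are $\lambda_1\ge\lambda_2\ge\cdots\ge0$, and its principal component scores are $\xi_j$. The positive eigenvalues of $\widehat\gamma$ are $\widehat\lambda_1\ge\widehat\lambda_2\ge\cdots$, padded with zeros, and $\widehat\lambda_{\min}\le0$ is the bottom of its spectrum. Deleting the negative eigenvalues gives $\widehat\gamma_+$. For $a>0$, we select the number of components by

$$\widehat r_a=\#\{j:\widehat\lambda_j>a|\widehat\lambda_{\min}|\}.$$

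## 3. Main results about the negative eigenvalues

Write $\|\cdot\|$ for the $L^2$ or Hilbert–Schmidt norm, and set

$$\tau^2=\sum_im_i(m_i-1)\nu_i^2,\qquad \tau_0^2=\sum_ip_i^2,\qquad \delta=\tau h^{-1/2},$$

$$w(s,t)=\frac{\operatorname{var}(Y_{11}Y_{12}\mid T_{11}=s,T_{12}=t)}{f(s)f(t)},\qquad \mathcal V=\|K\|^4\iint w .$$

Let $\widetilde K(y)=\int K(u)\cos(yu)\,du$ and $\kappa_d=\pi^{-1}\int_0^\infty\widetilde K(y)^{2d}dy$, so that $\kappa_1=\|K\|^2$. Let $\mathbb T_k$ be the set of rooted plane trees with $k$ edges.

Conditions (A1) and (B1)–(B3) concern the kernel, smoothness and moments. Conditions (C1)–(C2) restrict the weights and the bandwidth. If all $m_i\asymp m$ and all $p_i\asymp1/n$, then $\delta\asymp(nm^2h)^{-1/2}$ and (C1)–(C2) become

$$nm^2h^7\to0,\qquad mh=O(1),\qquad nh^3/\log^4(1/h)\to\infty .$$

For $m=O(n^{1/4})$ this includes the bandwidths $(nm^2)^{-1/6}$, $(nm)^{-1/5}$ and $n^{-1/4}$. These are the usual orders for the covariance, the eigenfunctions and the eigenvalues, respectively.

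**Theorem 3.1:** *Suppose that (A1), (B1)–(B3) and (C1)–(C2) hold. There is a unique symmetric measure $\rho$ on $\mathbb R\setminus\{0\}$, with bounded support, such that for $k\ge1$*

$$\int x^{2k}d\rho=\sum_{\mathsf T\in\mathbb T_k}\ \prod_{u\in\mathsf T}\kappa_{\deg u}\int_{[0,1]^{k+1}}\prod_{\{u,v\}\text{ edge of }\mathsf T}w(t_u,t_v)\,dt .\tag{1}$$

*In particular $\int x^2d\rho=\mathcal V$. For any square-integrable mean estimator $\widehat\mu$ and any $x>0$ with $\rho(\{x\})=0$, both*

$$h\,\#\{\text{eigenvalues of }\widehat\gamma\text{ above }x\delta\}\quad\text{and}\quad h\,\#\{\text{eigenvalues of }\widehat\gamma\text{ below }-x\delta\}$$

*converge in probability to $\rho((x,\infty))$.*

Thus $\widehat\gamma$ has of order $1/h$ negative eigenvalues of size $\delta$. A limit of this kind does not control the extreme eigenvalues, which are the subject of the next result.

**Theorem 3.2:** *Suppose that the conditions of Theorem 3.1 hold and that the smoothers are matched. There are constants $0<c<C$ for which the following hold.*

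*(a) With probability tending to one, $c\delta\le|\widehat\lambda_{\min}|\le C\delta$.*

*(b) For every deterministic sequence of integers $k=k_n\ge0$,*

$$\widehat\lambda_{k+1}\le|\widehat\lambda_{\min}|+C\lambda_{k+1}+o_P(\delta).$$

*(c) If $\gamma$ has finite rank $r\ge1$, then*

$$\widehat\lambda_{r+1}/|\widehat\lambda_{\min}|\to1\quad\text{in probability}.$$

*Moreover, $|\widehat\lambda_{\min}|=\delta\{e_h+o_P(1)\}$, where $e_h$ is deterministic and depends only on $h$, $K$ and the laws of $X$, $T$ and $\varepsilon$.*

**Corollary 3.3:** *Suppose that the conditions of Theorem 3.2 hold.*

*(a) If $\gamma$ has finite rank $r\ge1$, then $P(\widehat r_a=r)\to1$ for every $a>1$, and $P(\widehat r_a>r)\to1$ for every $a<1$.*

*(b) For $\gamma$ of any rank and $a>1$, there are $c_a,C_a>0$ such that, with probability tending to one,*

$$\#\{j:\lambda_j\ge C_a(\delta+h^2)\}\le\widehat r_a\le\#\{j:\lambda_j>c_a\delta\}.$$

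The rule requires no estimate of $\sigma^2$, $f$ or any fourth moment. Its threshold has order $\delta$, which is smaller by a factor $h^{1/2}$ than the stochastic error $\tau/h$ of the surface.

We now turn to the gain from deletion. Let $\sigma_K^2=\int u^2K(u)du$ and $b=\frac12\sigma_K^2(\partial_s^2\gamma+\partial_t^2\gamma)$.

**Theorem 3.4:** *Suppose that the conditions of Theorem 3.2 hold and that $\tau_0=o(\tau/h)$, which means $mh\to0$ in the balanced case above. Then*

$$\|\widehat\gamma-\gamma\|^2=h^4\|b\|^2+\mathcal V\,\frac{\tau^2}{h^2}+o_P\Big(h^4+\frac{\tau^2}{h^2}\Big),$$

$$\|\widehat\gamma_+-\gamma\|^2=h^4\|b\|^2+\frac{\mathcal V}{2}\,\frac{\tau^2}{h^2}+o_P\Big(h^4+\frac{\tau^2}{h^2}\Big).$$

If $b\ne0$, the leading terms are minimised at $h_0=(\mathcal V\tau^2/2\|b\|^2)^{1/6}$ and $2^{-1/6}h_0$, respectively. Their minima are in the ratio $2^{-2/3}\approx0.63$. In the balanced case both bandwidths satisfy the conditions when $m=o(n^{1/4})$. The classical optimal bandwidth is therefore not optimal for the projected estimator.

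**Corollary 3.5:** *Let $\gamma$ have finite rank. Suppose that the conditions of Theorem 3.2 hold for the OBS and SUBJ schemes with a common $h$. Then*

$$\frac{|\widehat\lambda_{\min}^{\rm SUBJ}|}{|\widehat\lambda_{\min}^{\rm OBS}|}=\{1+o_P(1)\}\Big\{\frac1n\sum_im_i(m_i-1)\cdot\frac1n\sum_i\frac1{m_i(m_i-1)}\Big\}^{1/2}.$$

*Among schemes satisfying those conditions with this $h$, OBS asymptotically minimises $|\widehat\lambda_{\min}|$.*

## 4. Example

We evaluate the constants analytically; no simulation is reported. Take the Gaussian model of Yan et al. (2019), with eigenfunctions $-\sqrt2\cos\pi t$ and $\sqrt2\sin\pi t$ and $(\lambda_1,\lambda_2,\sigma^2)=(0.6,0.3,0.2)$. We set $\mu=0$ and use uniform times, bounded $m_i$, matched SUBJ smoothers and the Epanechnikov kernel. Then

$$w(s,t)=\{\gamma(s,s)+\sigma^2\}\{\gamma(t,t)+\sigma^2\}+\gamma(s,t)^2 .$$

Hence $\iint w=1.66$, $\mathcal V=0.5976$ and $b=-\pi^2\gamma/5$.

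For $\widehat\gamma$, the asymptotically best bandwidth is about $0.74\tau^{1/3}$ and the squared error is about $1.62\tau^{4/3}$. For $\widehat\gamma_+$ these become $0.66\tau^{1/3}$ and $1.02\tau^{4/3}$. At either bandwidth, $\widehat\lambda_3/|\widehat\lambda_{\min}|\to1$ in probability, and every $a>1$ selects two components with probability tending to one.

## 5. Discussion

Under our conditions, the negative spectrum is an observable copy of the noise in the positive spectrum. It is therefore worth recording before it is deleted.

Matching is used in Theorems 3.2 and 3.4 because an unmatched mean adds an operator of rank at most two. That operator can have size $h^2$, which may exceed $\delta$. We do not cover data-dependent bandwidths, the regime $mh\to\infty$, or smoothing of products centred at an estimated mean. We have not identified the limit of $e_h$, which may be affected by the boundary kernels. The fluctuations of $\widehat\lambda_{r+1}/|\widehat\lambda_{\min}|$, which would guide the choice of $a$ in small samples, also remain open.

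## Appendix

### A.1 Regularity conditions

*Kernel function*

(A1) $K$ is a symmetric probability density, supported in $[-1,1]$ and Lipschitz on $\mathbb R$.

*Time points and true functions*

(B1) $f$ is Lipschitz and bounded away from zero on $[0,1]$.

(B2) $\mu$ and $\gamma$ are twice continuously differentiable.

(B3) $\sup_tE|X(t)|^6<\infty$, $E\varepsilon^6<\infty$, and $E\xi_j^4\le C\lambda_j^2$ for all $j$.

*Weights and bandwidth*

(C1) $h\to0$, $h^{7/2}=o(\tau)$ and $\tau_0=O(\tau/h)$.

(C2) $\max_i\{p_i+m_i(m_i-1)\nu_i^2/\tau^2\}=o\{h^3/\log^4(1/h)\}$.

Condition (C2) prevents any subject from dominating. Conditions (B1)–(B3) imply that $w$ is continuous and positive.

### A.2 Proof

Write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm tr}$ for the operator and trace norms, and $\preceq$ for the semidefinite order. Let $\lambda_{\max}(\cdot)$ and $\lambda_{\min}(\cdot)$ denote the ends of the spectrum. The kernel of $\phi\otimes\phi'$ is $\phi(s)\phi'(t)$. Put $X^c=X-\mu$ and $\tau_1^2=\sum_ip_i^2/m_i$.

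The Cauchy–Schwarz inequality and (C1)–(C2) give

$$\tau_1^2\le\tau_0\tau,\qquad \tau\le\tau_0=o\{h^{3/2}/\log^2(1/h)\},\qquad h^3=o(\delta),\qquad\delta\to0.\tag{2}$$

By (B2), $E\{X(u)-X(s)\}^2\le C(u-s)^2$, and likewise for $X^c$. Approximating $X^c$ by step functions on $k$ cells gives $\sum_{j>k}\lambda_j\le Ck^{-2}$. Hence $\lambda_j\le Cj^{-3}$.

**The population smoother.** Let $L_0(s,\cdot)$ be the density on $[0,1]$ proportional to $K_h(u-s)f(u)$. Let $\bar d(s)$ and $\varsigma^2(s)$ be the mean and variance of $d=(u-s)/h$ under this density. Define

$$M(s,u)=-L_0(s,u)\,\bar d(s)\{d-\bar d(s)\}/\varsigma^2(s),\qquad L=L_0+M,\qquad\Gamma=L\gamma L^* .$$

Both $L$ and $M$ vanish for $|u-s|>h$. They satisfy $\int L\,du=1$ and $\int L\,(u-s)\,du=\int M\,du=0$.

The variance $\varsigma^2$ is bounded below uniformly, and $\bar d=O(h)$ on $[h,1-h]$. Let $\vartheta=h$ on $[h,1-h]$ and $\vartheta=1$ elsewhere, so that $\int\vartheta^2=O(h)$. Then

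$$|L|+h|\partial_sL|\le C/h,\qquad |M|+|L-K_h(u-s)|\le C\vartheta(s)/h.\tag{3}$$

Consequently $\|L\|_{\rm op}\le C$, $\|L\|^2\le C/h$ and $\|(L-I)\gamma^{1/2}\|^2=E\|LX^c-X^c\|^2\le Ch^2$. The singular values of $L\gamma^{1/2}$ are $\lambda_j(\Gamma)^{1/2}$, so

$$\lambda_j/2-Ch^2\le\lambda_j(\Gamma)\le C\lambda_j\le Cj^{-3}.\tag{4}$$

**The noise operator.** Let $\zeta=(T,\varepsilon)$ and $\zeta'=(T',\varepsilon')$ generate two observations $Y,Y'$ of one curve. For a kernel $A$ put $A_T=A(\cdot,T)/f(T)$. For kernels $A,A'$ define

$$\psi=\{YY'-G(T,T')\}A_T\otimes A'_{T'},$$

$$\psi^\circ=\psi-E(\psi\mid X,\zeta)-E(\psi\mid X,\zeta')+E(\psi\mid X).$$

Let $U(A,A')=\sum_i\nu_i\sum_{j\ne l}\psi_{ijl}$, and define $U^\circ(A,A')$ in the same way from $\psi^\circ$. Set

$$Z=U^\circ(L,L),\qquad W=Z/\delta .$$

Lemma A.1 reduces $\widehat\gamma$ to $\Gamma+Z$. Lemmas A.2–A.5 describe the spectrum of $W$.

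**Lemma A.1:** *For matched smoothers,*

$$\widehat\gamma=\Gamma+Z+LE_0L^*+E_1L^*+LE_1^*+R,\tag{5}$$

*where $\|E_0\|=O_P(\tau_0)$, $\|E_1\|=O_P(\tau_1h^{-1/2})$ and $\|R\|=o_P(\delta)$. Moreover, for some $\epsilon_n=o_P(1)$,*

$$-\epsilon_n(\Gamma+\delta I)\preceq\widehat\gamma-\Gamma-Z\preceq\epsilon_n(\Gamma+\delta I).\tag{6}$$

**Proof:** *Step 1: linearisation.* Let $z=(1,(T_{ij}-s)/h,(T_{il}-t)/h)^\top$ and $k_{ijl}=K_h(T_{ij}-s)K_h(T_{il}-t)$. Put

$$\mathbf S=\sum_i\nu_i\sum_{j\ne l}k_{ijl}zz^\top,\qquad \bar{\mathbf S}=E\mathbf S,\qquad \bar\beta=\bar{\mathbf S}^{-1}E(k_{ijl}zY_{ij}Y_{il}).$$

The matrix $\bar{\mathbf S}^{-1}$ is uniformly bounded. With $e_1=(1,0,0)^\top$,

$$\widehat G=e_1^\top\bar\beta+e_1^\top\mathbf S^{-1}\mathbf D,\qquad \mathbf D=\sum_i\nu_i\sum_{j\ne l}k_{ijl}z(Y_{ij}Y_{il}-z^\top\bar\beta).$$

Each entry of $\mathbf S$ has the form $\sum_ip_iV_i$, with independent $V_i$ satisfying $|V_i|\le Ch^{-2}$ and $EV_i^2\le Ch^{-2}$. It is Lipschitz in $(s,t)$ with constant $Ch^{-3}$. Bernstein's inequality on a grid of mesh $h^4$, together with (C2), gives

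$$\sup_{s,t}|\mathbf S-\bar{\mathbf S}|=O_P\big\{\tau_0h^{-1}\log^{1/2}(1/h)+\max_ip_i\,h^{-2}\log(1/h)+h\big\}=o_P(h^{1/2}).$$

The number of pairs of subject $i$ in the smoothing window has second moment at most $C(m_i^2h^2+m_i^3h^3+m_i^4h^4)$. Consider any centred sum $\sum_i\nu_i\sum_{j\ne l}$ whose terms vanish outside the window and have, given the times, second moment at most $Ch^{-4}$. Its variance is at most

$$C(\tau^2/h^2+\tau_0^2)\le C\tau^2/h^2.\tag{7}$$

In particular $\|\mathbf D\|=O_P(\tau/h)$. Replacing $\mathbf S^{-1}$ by $\bar{\mathbf S}^{-1}$ therefore costs $o_P(\delta)$.

In the window, $G(T_{ij},T_{il})-z^\top\bar\beta=O(h)$. Replacing $z^\top\bar\beta$ by $G(T_{ij},T_{il})$ leaves $\mathbf D$ centred. By (7), it costs $O_P(\tau)=o_P(\delta)$.

Under the product density $L_0(s,u)L_0(t,v)$, the constant and the two centred regressors are orthogonal. The population intercept thus has the weight function

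$$L_0L_0+ML_0+L_0M=L(s,u)L(t,v)-M(s,u)M(t,v).$$

It follows that, in Hilbert–Schmidt norm,

$$\widehat G=LGL^*-MGM^*+U(L,L)-U(M,M)+o_P(\delta).$$

By (3) and $\int M\,du=0$, we have $\|MGM^*\|\le E\|MX\|^2\le Ch^2\int\vartheta^2=O(h^3)$. By (3) and (7), $E\|U(M,M)\|^2\le C(\int\vartheta^2)^2\tau^2/h^2=O(\tau^2)$. Both terms are $o_P(\delta)$.

The same steps apply to $\widehat\mu$ in one variable. The weights are $p_i/m_i$, the population weight function is $L$, and (7) becomes $C(\tau_1^2/h+\tau_0^2)\le C\tau^2/h^2$. We obtain

$$\widehat\mu=L\mu+g+o_P(\delta),\qquad g=\sum_i\frac{p_i}{m_i}\sum_j\{Y_{ij}-\mu(T_{ij})\}L_{T_{ij}} .$$

Here $\|g\|^2=O_P(\tau^2/h^2)=o_P(\delta)$ by (2).

*Step 2: cancellation of the mean.* Let $\chi=L_T\otimes\{YX^c-\gamma(T,\cdot)\}$, and define

$$E_0=\sum_ip_i(X_i^c\otimes X_i^c-\gamma),\qquad E_1=\sum_i\frac{p_i}{m_i}\sum_j\{\chi_{ij}-E(\chi_{ij}\mid X_i)\}.$$

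For $A=A'=L$, direct integration gives

$$E(\psi\mid X,\zeta)=\chi L^*+\{Y-\mu(T)\}L_T\otimes L\mu,$$

$$E(\chi\mid X)=L(X^c\otimes X^c-\gamma)+L\mu\otimes X^c,\qquad E(\psi\mid X)=L(X\otimes X-G)L^* .$$

Summing over pairs,

$$U(L,L)=Z+LE_0L^*+E_1L^*+LE_1^*+g\otimes L\mu+L\mu\otimes g .$$

Now subtract $\widehat\mu\otimes\widehat\mu$ from $\widehat G$. The last two terms cancel, as does $L\mu\otimes L\mu$, and (5) follows. The bounds on $E_0$ and $E_1$ follow from the orthogonality of their summands.

*Step 3: the relative bound.* Put $\gamma_\delta=\gamma+\delta I$ and $D=\sum_j\lambda_j/(\lambda_j+\delta)$. Then $D\le C\delta^{-1/3}=o(1/h)$.

By (B3) and Minkowski's inequality, $E\|\gamma_\delta^{-1/2}X^c\|^4\le CD^2$. Also $\gamma(T,\cdot)=E(YX^c\mid T)$ and $\|L_T\|^2\le C/h$. Therefore

$$E\|\gamma_\delta^{-1/2}E_0\gamma_\delta^{-1/2}\|^2\le C\tau_0^2D^2=o(1),$$

$$\delta^{-1}E\|E_1\gamma_\delta^{-1/2}\|^2\le C\frac{\tau_1^2D}{h\delta}\le C\tau_0h^{-1/2}D=o(1).$$

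For any $\phi$, let $q=\|\gamma_\delta^{1/2}L^*\phi\|^2$, so that $q\le\langle\Gamma\phi,\phi\rangle+C\delta\|\phi\|^2$. Uniformly in $\phi$,

$$|\langle LE_0L^*\phi,\phi\rangle|\le o_P(1)\,q,\qquad |\langle E_1L^*\phi,\phi\rangle|\le o_P(1)(q\,\delta\|\phi\|^2)^{1/2}.$$

Together with $\|R\|=o_P(\delta)$, this proves (6). ∎

**Lemma A.2:** *(a) $E\|U^\circ(A,A')\|^2\le C\tau^2\|A\|^2\|A'\|^2$.*

*(b) For a symmetric kernel $B$,*

$$\operatorname{var}\langle\delta^{-1}U^\circ(A,A),B\rangle=2h\iint w\,(A^*BA)^2-2hE\langle\psi-\psi^\circ,B\rangle^2 .$$

*(c) If $\sup_u\|A(\cdot,u)\|^2\le C/h$, the subject contributions $W_i$ to $\delta^{-1}U^\circ(A,A)$ satisfy $\sum_iE\|W_i\|^3=o\{\log^{-2}(1/h)\}$.*

**Proof:** The map $\psi\mapsto\psi^\circ$ is an orthogonal projection in $L^2$. Terms belonging to different subjects or different unordered pairs are orthogonal. This gives (a) and (b).

For (c), Hilbert-valued martingale differences satisfy $(E\|\sum d_l\|^3)^{2/3}\le C\sum(E\|d_l\|^3)^{2/3}$ by Burkholder's inequality. Apply this in each of the two indices, given $X_i$, separately for $j<l$ and $j>l$. By (B3),

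$$E\|W_i\|^3\le C\{m_i\nu_i/(\tau h^{1/2})\}^3 .$$

The sum over $i$ is at most $C\max_i(m_i\nu_i/\tau)h^{-3/2}$, and (C2) applies. ∎

**Lemma A.3:** *Let $W_i$ be independent centred symmetric matrices, and let $H$ be a centred Gaussian symmetric matrix of the same size. Suppose that the $k$th derivative of $\Phi$ in any direction $B$ is bounded by $c_k\|B\|^k$ for $k=2,3$. Then*

$$\Big|E\Phi\Big(\sum_iW_i\Big)-E\Phi(H)\Big|\le Cc_3\sum_iE\|W_i\|^3+\frac{c_2}2\Big\|\operatorname{cov}\Big(\sum_iW_i\Big)-\operatorname{cov}(H)\Big\|_{\rm tr}.$$

**Proof:** Replace the $W_i$ one at a time by Gaussian matrices $H_i$ with the same covariances. Taylor's formula and $E\|H_i\|^3\le C(E\|W_i\|^2)^{3/2}$ give the first term. Interpolating between the two Gaussian laws and integrating by parts gives the second. ∎

We shall also use two consequences of Duhamel's formula and Hölder's inequality. For symmetric $A,B$, $\beta>0$ and real $y$, the derivatives at $u=0$ satisfy

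$$|\partial_u^k\operatorname{tr}e^{\beta(A+uB)}|\le\beta^k\|B\|_{\rm op}^k\operatorname{tr}e^{\beta A}\quad(k\ge1),\qquad |\partial_u^k\operatorname{tr}e^{\mathrm iy(A+uB)}|\le|y|^k\|B\|^k\quad(k\ge2).\tag{8}$$

**Lemma A.4:** *For deterministic orthogonal projections $Q=Q_n$, there are numbers $0\le e(Q,h)\le C$, not depending on the $m_i$ or the $\nu_i$, such that*

$$\lambda_{\max}(QWQ)=e(Q,h)+o_P(1),\qquad\lambda_{\min}(QWQ)=-e(Q,h)+o_P(1).$$

*In particular, $\|Z\|_{\rm op}\le C\delta$ with probability tending to one.*

**Proof:** Let $\Pi$ project onto step functions on $N=\lceil h^{-2}\rceil$ equal cells. By (3), $\|(I-\Pi)L\|\le Ch^{1/2}$. Lemma A.2(a) then gives $\|W-\Pi W\Pi\|=O_P(h^{1/2})$.

It thus suffices to treat $W'=\delta^{-1}U^\circ(A,A)$ with $A=Q\Pi L$. We view $W'$ as a matrix on a fixed $(N+1)$-dimensional space containing the range of $Q\Pi$. Let $H$ be centred Gaussian with the covariance of $W'$, and put $e=E\lambda_{\max}(H)$. By Lemma A.2(b), this covariance does not involve the $m_i$ or $\nu_i$, and its operator norm is at most $Ch$. The Gaussian Poincaré inequality gives $\operatorname{var}\lambda_{\max}(H)\le Ch$.

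For unit vectors $\phi,\phi'$, Lemma A.2(b) also gives

$$\operatorname{var}\{\langle H\phi,\phi\rangle-\langle H\phi',\phi'\rangle\}\le Ch\|A^*(\phi-\phi')\|^2 .$$

By the Sudakov–Fernique inequality, $e\le Ch^{1/2}\|A\|\le C$.

By Lemma A.2(c), we can choose $\beta$ with $\beta/\log(1/h)\to\infty$ and $\beta^2\sum_iE\|W_i\|^3\to0$. The function $F(\cdot)=\beta^{-1}\log\operatorname{tr}e^{\beta\,\cdot}$ differs from $\lambda_{\max}$ by at most $\beta^{-1}\log(N+1)\to0$.

Take $\Phi=\Psi(F-e)$ with $\Psi(x)=x^2/(1+x^2)$. By (8), $c_3\le C\beta^2$. Lemma A.3 yields $E\Phi(W')=E\Phi(H)+o(1)\to0$, which is the first assertion. The second follows by applying the argument to $-W'$, since $-H$ and $H$ have the same law. ∎

The next proof uses the Gaussian case of Theorem 3.2(1) of Zhu (2020), which we state. Let a symmetric $N\times N$ matrix have independent centred Gaussian entries on and above the diagonal, with uniformly bounded variances $s_{\alpha\alpha'}$. Suppose that, for every tree with $k$ edges and every $k$, the average of $\prod_{\{u,v\}}s_{\alpha_u\alpha_v}$ over all $N^{k+1}$ labellings of its vertices converges. Then the empirical spectral distribution of the matrix divided by $\sqrt N$ converges almost surely. The limit has zero odd moments, and its $2k$th moment is the sum of those limits over $\mathbb T_k$.

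**Lemma A.5:** *The measure $\rho$ of Theorem 3.1 exists and is unique. If $\varphi(0)=0$ and*

$$|\varphi(x)-\varphi(x')|\le C(|x|+|x'|)|x-x'|,\tag{9}$$

*then $h\operatorname{tr}\varphi(W)\to\int\varphi\,d\rho$ in probability.*

**Proof:** *Step 1: a local Fourier basis.* Split $[0,1]$ into $J=\lceil h^{-1/2}\rceil$ equal intervals. On interval $a$, take the orthonormal real trigonometric basis $\phi_{ak}$, $k\ge0$, with frequencies $2\pi J\lceil k/2\rceil$. Periodic convolution with $K_h$ on that interval has eigenvalues $\widetilde K(y_k)$, where $y_k=2\pi Jh\lceil k/2\rceil$.

Fix $\Xi>0$ and define

$$A=\sum_a\sum_{k<\Xi/(\pi Jh)}\widetilde K(y_k)\,\phi_{ak}\otimes\phi_{ak}.$$

It acts on a space of dimension $N\sim\Xi/(\pi h)$. It satisfies $\|A\|_{\rm op}\le1$, $h\|A\|^2\le\|K\|^2$ and $\sup_u\|A(\cdot,u)\|^2\le2N$.

The kernel $L$ differs from the blockwise periodic kernel by $O(J)$ in squared norm. This follows from (3), because periodisation changes $K_h$ only within $h$ of an endpoint of an interval. By Parseval's identity and Riemann summation,

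$$h\|L-A\|^2\to\eta_\Xi^2:=\pi^{-1}\int_\Xi^\infty\widetilde K^2 .$$

Put $W'=\delta^{-1}U^\circ(A,A)$. By (9) and the Hoffman–Wielandt inequality,

$$|\operatorname{tr}\varphi(W)-\operatorname{tr}\varphi(W')|\le C(\|W\|+\|W'\|)\|W-W'\| .$$

Lemma A.2(a) now gives, with $C$ independent of $\Xi$,

$$\limsup_nE|h\operatorname{tr}\varphi(W)-h\operatorname{tr}\varphi(W')|\le C\eta_\Xi.\tag{10}$$

*Step 2: the Gaussian matrix.* Let $w_J$ be the step function that equals the average $w_{aa'}$ of $w$ on each pair of intervals. Let $H$ be the symmetric matrix with independent Gaussian entries of variance $hw_{aa'}\widetilde K(y_k)^2\widetilde K(y_{k'})^2$, doubled on the diagonal. Then

$$\operatorname{var}\langle H,B\rangle=2h\iint w_J\,(ABA)^2 .$$

The tree averages of $\sqrt N H$ are Riemann sums. By Zhu's theorem, $h$ times the eigenvalue counting measure of $H$ converges weakly in probability to a symmetric measure $\rho_\Xi$ of mass $\Xi/\pi$. Its moments are given by (1), with the integrals defining $\kappa_d$ restricted to $[0,\Xi]$. Since $\kappa_d\le\|K\|^2$ and $\#\mathbb T_k\le4^k$, its support lies in $|x|\le2\|K\|(\max w)^{1/2}$.

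*Step 3: comparison.* Each of the three conditional expectations in $\psi-\psi^\circ$ has mean squared norm $O(1/h)$. For example, $E(\psi\mid X,\zeta)=A_T\otimes A\{YX-G(T,\cdot)\}$. Lemma A.2(b) therefore gives

$$\|\operatorname{cov}(W')-\operatorname{cov}(H)\|_{\rm tr}\le Ch\|w-w_J\|_\infty\|A\|^4+O(1)=o(1/h).\tag{11}$$

Let $F=h\operatorname{tr}\varphi_0(\cdot)$ with $\varphi_0$ smooth and compactly supported. Its first derivative is at most $Ch\sqrt N\|B\|$. By (8) and Fourier inversion, its second and third derivatives are at most $Ch\|B\|^k$.

Thus $\Phi=\Psi(F-\int\varphi_0\,d\rho_\Xi)$ has $c_2,c_3\le C_\Xi h$. By Lemmas A.2(c) and A.3, the scaled counting measure of $W'$ also converges to $\rho_\Xi$.

By (11), $hE\|W'\|^2\to\int x^2d\rho_\Xi$. Hence $hE\operatorname{tr}(W'^2-x_0^2)_+\to0$ for $x_0$ beyond the support of $\rho_\Xi$. It follows that $h\operatorname{tr}\varphi(W')\to\int\varphi\,d\rho_\Xi$ in $L^1$ for every $\varphi$ in the lemma.

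*Step 4: removing the cut-off.* As $\Xi\to\infty$, all moments of $x^2\rho_\Xi$ converge, and the supports remain bounded. So $x^2\rho_\Xi$ converges weakly to a symmetric finite measure $\varrho$, which is determined by its moments.

Apply (10) at two cut-offs to $\varphi=\min(x^2,\epsilon^2)$, and let one cut-off tend to infinity. This gives $\varrho(\{0\})\le\epsilon^2\Xi/\pi+C\eta_\Xi$. Letting $\epsilon\to0$ and then $\Xi\to\infty$ shows that $\varrho(\{0\})=0$.

Set $\rho=x^{-2}\varrho$, which satisfies (1). The function $\varphi/x^2$ is bounded and continuous away from zero, so $\int\varphi\,d\rho_\Xi\to\int\varphi\,d\rho$. Together with (10), this completes the proof. ∎

**Proof of Theorem 3.1:** Changing $\widehat\mu$ changes $\widehat\gamma$ by an operator of rank at most two, so we may assume matching.

Fix a small $\epsilon>0$. By (4), $\Gamma$ has at most $k=C(\epsilon\delta)^{-1/3}=o(1/h)$ eigenvalues above $\epsilon\delta$. By (6), with probability tending to one,

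$$Z-\epsilon\delta I\preceq\widehat\gamma\preceq Z+3\epsilon\delta I+B$$

for some $B$ of rank at most $k$.

By the min–max principle, each count in the theorem lies, up to $k$, between the corresponding counts for $W$ at the levels $x-3\epsilon$ and $x+3\epsilon$. Lipschitz functions that vanish near zero satisfy (9). Apply Lemma A.5 to such approximations of the indicators, and let $\epsilon\to0$. ∎

**Proof of Theorem 3.2:** (a) The lower bound follows from Theorem 3.1, since $\rho$ is symmetric and nonzero. The upper bound follows from (6) and Lemma A.4.

(b) Let $Q$ project onto the orthogonal complement of the $k$ leading eigenfunctions of $\Gamma$. By (4), $Q\Gamma Q\preceq C\lambda_{k+1}I$. Restricting (6) to the range of $Q$ and using the min–max principle gives

$$\widehat\lambda_{k+1}\le\lambda_{\max}(QZQ)+C\lambda_{k+1}+o_P(\delta),\qquad \widehat\lambda_{\min}\le\lambda_{\min}(QZQ)+C\lambda_{k+1}+o_P(\delta).\tag{12}$$

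Add the two inequalities and apply Lemma A.4.

(c) Take $k=r$ and $P=I-Q$. By (4), $\Gamma\succeq(\lambda_r/3)P$ for large $n$. For fixed $\epsilon>0$,

$$Z\succeq QZQ-\|Z\|_{\rm op}\{(1+\epsilon^{-1})P+\epsilon I\}.$$

Since $\|Z\|_{\rm op}\le C\delta\to0$ with probability tending to one, (6) gives

$$\widehat\gamma\succeq(\lambda_r/4)P+QZQ-C\epsilon\delta I$$

with probability tending to one. The right side is block diagonal, and $P$ has rank $r$. Hence

$$\widehat\lambda_{r+1}\ge\lambda_{\max}(QZQ)-C\epsilon\delta,\qquad\widehat\lambda_{\min}\ge\lambda_{\min}(QZQ)-C\epsilon\delta .$$

Combine these bounds with (12), in which $\lambda_{r+1}=0$. By Lemma A.4, both $\widehat\lambda_{r+1}/\delta$ and $|\widehat\lambda_{\min}|/\delta$ equal $e_h+o_P(1)$, where $e_h=e(Q,h)$. By (a), $e_h$ is bounded away from zero. ∎

**Proof of Corollary 3.3:** For the upper bound in (b), apply Theorem 3.2(a)–(b) with $k=\#\{j:\lambda_j>c_a\delta\}$ and $c_a$ small.

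For the lower bound, (4), (6) and Lemma A.4 give $\widehat\lambda_j\ge\lambda_j/4-C(\delta+h^2)$ simultaneously for all $j$, with probability tending to one. Compare this with $a|\widehat\lambda_{\min}|\le aC\delta$.

Part (a) follows from part (b) when $a>1$, and from Theorem 3.2(c) when $a<1$. ∎

**Proof of Theorem 3.4:** All remainders below are in Hilbert–Schmidt norm. By (2), $\tau_1h^{-1/2}\le(\tau_0\tau/h)^{1/2}=o(\tau/h)$. So (5) gives

$$\widehat\gamma=\Gamma+Z+o_P(\tau/h).$$

Let $k=\lceil\delta^{-1/3}\rceil=o(1/h)$. Let $P$ project onto the $k$ leading eigenfunctions of $\Gamma$, and put $Q=I-P$. By (4) and Lemma A.4,

$$\|\Gamma-P\Gamma P\|\le Ck^{-5/2}\le C\delta\sqrt k,\qquad\|Z-QZQ\|\le2\sqrt k\,\|Z\|_{\rm op}=O_P(\delta\sqrt k).$$

Both are $o_P(\tau/h)$, because $\tau/h=\delta h^{-1/2}$.

The map $B\mapsto B_+$ is the projection onto a closed convex cone, so it is a contraction. Also $(P\Gamma P+QZQ)_+=P\Gamma P+(QZQ)_+$ exactly. Therefore

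$$\widehat\gamma_+=\Gamma+Z_++o_P(\tau/h).$$

Taylor's formula, the moment identities for $L$ and (3) give $\Gamma-\gamma=h^2b+o(h^2)$. The boundary strips contribute only $O(h^{5/2})$.

Lemma A.5 with $\varphi=x^2$ and $\varphi=x_+^2$, together with the symmetry of $\rho$, gives

$$\|Z\|^2=\{\mathcal V+o_P(1)\}\tau^2/h^2,\qquad\|Z_+\|^2=\{\mathcal V/2+o_P(1)\}\tau^2/h^2 .$$

It remains to bound the cross terms. Choose $b'$ of finite rank with $\|b-b'\|\le\epsilon$. Then

$$|\langle b,Z\rangle|+|\langle b,Z_+\rangle|\le2\|b'\|_{\rm tr}\|Z\|_{\rm op}+2\epsilon\|Z\| .$$

Since $\|Z\|_{\rm op}=o_P(\tau/h)$ and $\epsilon$ is arbitrary, both inner products are $o_P(\tau/h)$. Expanding the two squared errors proves the theorem. ∎

**Proof of Corollary 3.5:** By Theorem 3.2(c), the ratio for two schemes with the same $h$ is $1+o_P(1)$ times the ratio of their values of $\tau$. For SUBJ, $\tau^2=n^{-2}\sum_i\{m_i(m_i-1)\}^{-1}$. For any scheme, the Cauchy–Schwarz inequality gives $\tau^2\ge\{\sum_im_i(m_i-1)\}^{-1}$, with equality for OBS. ∎
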